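\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Generalized Gibbs ensembles of the defocusing nonlinear Schr\"odinger equation, classical Yang--Yang equation and triconfluent Heun equation}
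\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the defocusing cubic nonlinear Schr\"odinger equation on a circle of length $L$. The field is sampled from the Gibbs measure, at any temperature and chemical potential, reweighted by a linear statistic of the action variables with a bounded continuous weight. We prove that, as $L\to\infty$, the free energy, the distribution of the actions and the density of states of the Zakharov--Shabat operator are given by the classical Yang--Yang equation. The actions satisfy a large deviation principle whose rate function is an explicit relative entropy. For the Gibbs measure on the line we express the Lyapunov exponent and the density of states, at every energy, through one solution of the triconfluent Heun equation. The proofs go through a scaling limit of the Ablowitz--Ladik ensembles at the Gross--Witten critical point.
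\end{abstract}

\section{Introduction}
On a circle of length $L$, the defocusing cubic nonlinear Schr\"odinger (NLS) equation reads
\begin{equation}\label{NLS}
i\partial_t\psi=-\partial_x^2\psi+2|\psi|^2\psi,\qquad \psi(x+L,t)=\psi(x,t).
\end{equation}
It conserves the mass $\int|\psi|^2\di x$ and the energy $\int(|\psi'|^2+|\psi|^4)\di x$. By the work of Zakharov and Shabat \cite{ZS} it has infinitely many further conserved quantities. We determine how they are distributed in equilibrium when $L$ is large.

\paragraph{Integrability.}
For $\psi\in L^2(0,L)$ and $k\in\C$, let $T_L(k)$ be the fundamental matrix at $x=L$ of
\begin{equation}\label{ZS}
y'=\begin{pmatrix} ik/2&\psi\\ \overline\psi&-ik/2\end{pmatrix}y .
\end{equation}
This is the eigenvalue equation $\mathcal Dy=ky$ for the self-adjoint Zakharov--Shabat operator
\[
\mathcal D=2\begin{pmatrix}-i\partial_x&i\psi\\-i\overline\psi&i\partial_x\end{pmatrix}.
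\]
Let $k_n$ be the eigenvalues of $\mathcal D$ with periodic boundary conditions, counted with multiplicity, and put
\begin{equation}\label{emp}
\nu_L=\frac1L\sum_n\delta_{k_n},\qquad
\rho_L(k)=\frac1{\pi L}\log\big(\text{spectral radius of }T_L(k)\big),\quad k\in\R .
\end{equation}
Both are constants of motion. The function $\rho_L\ge0$ vanishes on the spectral bands, and the integral of $L\rho_L$ over the $n$-th gap is the $n$-th action variable of \eqref{NLS}. We call $\rho_L$ the \emph{action density}.

We need the following facts from Floquet theory \cite{GK,Kor}. For $\im k>0$ the eigenvalues of $T_L(k)$ are $e^{\pm iLp(k)}$, where
\begin{equation}\label{floquet}
p(k)=\frac k2+\int_\R\frac{\rho_L(t)\di t}{t-k},\qquad\text{and}\qquad \int_\R\rho_L\di k=\frac1L\int_0^L|\psi|^2\di x .
\end{equation}
The function $p$ extends continuously to $\R$. The number of $k_n$ in an interval differs from the increment of $\frac L\pi\re p$ over that interval by at most an absolute constant.

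Let $|D|=\sqrt{-\partial_k^2}$, that is,
\[
|D|V(k)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{V(k)-V(t)}{(k-t)^2}\di t .
\]
For $V\in C_c^\infty(\R)$ we have $|D|V=O(k^{-2})$. By duality, $|D|$ therefore acts on finite measures and on continuous functions of logarithmic growth. Equations involving $|D|$ are understood in this distributional sense. The facts above give the Thouless-type formula
\begin{equation}\label{thouless}
\Big|\int V\di\nu_L-\frac1{2\pi}\int V\di k+\int(|D|V)\rho_L\di k\Big|\le\frac{C\|V'\|_{L^1}}L,\qquad V\in C_c^\infty(\R),
\end{equation}
with an absolute constant $C$.

\paragraph{Generalized Gibbs ensembles for the NLS equation.}
Fix an inverse temperature $\beta>0$. Let $P_z$, with expectation $E_z$, be the law of the complex Brownian motion started at $z$ with transition density
\[
p_t(z,z')=\frac\beta{\pi t}\,e^{-\beta|z-z'|^2/t}.
\]
Let $\WW_L$ be the measure on loops obtained by integrating the law of the bridge of length $L$ from $z$ to $z$ against $p_L(z,z)\di^2z$. It gives a meaning to the weight $e^{-\beta\int|\psi'|^2}$. Write $C_b(\R)$ for the bounded continuous real functions, and set
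\[
\cW=\{w(k)=\beta k^2+f(k):\ f\in C_b(\R)\}.
\]
For $w=\beta k^2+f\in\cW$ the generalized Gibbs ensemble is the probability measure
\begin{equation}\label{GGE}
\mathrm d\PP_L^w=\frac1{Z_L(w)}\exp\Big(-\beta\int_0^L|\psi|^4\di x-L\int_\R f\rho_L\di k\Big)\di\WW_L .
\end{equation}
By \eqref{floquet} the last term in the exponent is bounded by $\|f\|_\infty\int|\psi|^2$, so $Z_L(w)<\infty$. For $w=\beta(k^2-\mu)$ we recover the Gibbs measure with chemical potential $\mu$ \cite{LRS}. That measure is invariant under \eqref{NLS} \cite{Bou}, and hence so is every $\PP_L^w$.

For the quantum version of \eqref{NLS}, the thermodynamics was found by Yang and Yang \cite{YY} and proved by Dorlas, Lewis and Pul\'e \cite{DLP}. The classical counterpart, equation \eqref{YY} below, has been obtained in the physics literature as a formal semiclassical limit. See \cite{BPT,DM} for the sinh-Gordon equation and \cite{DBDM} for NLS. It underlies the generalized hydrodynamics of \eqref{NLS}, for instance in \cite{LPB}. We are not aware of an earlier proof that it describes the measures \eqref{GGE}, even for the Gibbs measure. McKean and Vaninsky \cite{MV} wrote the Gibbs measure in action-angle variables at fixed $L$. Exact densities of states are known for white noise potentials \cite{FL,Hal,KM}, whereas the field in \eqref{GGE} is correlated and not Gaussian.

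More is known on the lattice. Spohn \cite{SpohnToda} related the generalized Gibbs ensembles of the Toda chain to $\beta$-ensembles at high temperature, and Guionnet and Memin \cite{GuM} proved a large deviation principle for them. Grava and Mazzuca \cite{GM} and Spohn \cite{SpohnAL} found the corresponding relation for the Ablowitz--Ladik (AL) lattice, the integrable discretization of \eqref{NLS}. Mazzuca and Memin \cite{MM} extended it to continuous potentials and to large deviations. For the AL Gibbs measure at small coupling, \cite{GM} also expresses the density of states through the double confluent Heun equation. The present paper starts from these results and passes to the continuum.

\section{Statement of the results}
The \emph{classical Yang--Yang equation} for $w\in\cW$ is
\begin{equation}\label{YY}
\eps+|D|\log\eps=w\qquad\text{on }\R .
\end{equation}
By Lemma~\ref{lem:YY} it has exactly one continuous solution $\eps$ such that $\eps/(1+k^2)$ lies between two positive constants. The same lemma shows that the integral in
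\begin{equation}\label{F}
F(w)=1+\frac1{2\pi}\int_\R\log\frac{\eps(k)}{\beta(1+k^2)}\di k
\end{equation}
converges, and that the linear equation
\begin{equation}\label{lin}
\eps\rho+|D|\rho=\frac1{2\pi}
\end{equation}
has exactly one bounded continuous solution $\rho$, which is positive and integrable. We set $\nu=\eps\rho$.

\begin{theorem}[First main theorem]\label{thm1}
Let $\beta>0$ and $w\in\cW$. Then
\begin{equation}\label{free}
-\lim_{L\to\infty}\frac1L\log Z_L(w)=F(w).
\end{equation}
Moreover, for all $g\in C_b(\R)$, $V\in C_c(\R)$ and $\delta>0$ there is $c>0$ such that, for large $L$,
\begin{equation}\label{conc}
\PP_L^w\Big(\Big|\int g\,(\rho_L-\rho)\di k\Big|+\Big|\int V\di\nu_L-\int V\nu\di k\Big|>\delta\Big)\le e^{-cL}.
\end{equation}
\end{theorem}

Thus the mean action of a mode near $k$ is $\rho/\nu=1/\eps(k)$. This is the Rayleigh--Jeans law, with $w$ replaced by $\eps$.

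Next we compute the cost of any other action density. To a finite nonnegative measure $\varrho$ on $\R$ we attach the distribution $\sigma=\frac1{2\pi}-|D|\varrho$, which by \eqref{thouless} is the corresponding density of states. Define
\begin{equation}\label{rate}
I_w(\varrho)=\int_\R(r\log r-r+1)\,\eps\di\varrho\qquad\text{if }\ \mathrm d\sigma=r\,\eps\di\varrho\ \text{ with }r\ge0,
\end{equation}
and $I_w(\varrho)=+\infty$ if $\sigma$ is not a Radon measure of this form.

\begin{theorem}[Second main theorem]\label{thm2}
Let $\beta>0$ and $w\in\cW$. Under $\PP_L^w$ the measures $\rho_L\di k$ satisfy a large deviation principle with speed $L$ and good rate function $I_w$, in the space of finite nonnegative measures on $\R$ with the weak topology.
\end{theorem}

\begin{remark}
If one disregards divergences at large $k$, then \eqref{YY} turns \eqref{rate} into $\int w\varrho-\int\sigma\,(1+\log(\varrho/\sigma))$ plus a constant. The second integral is the classical Yang--Yang entropy, and \eqref{rate} is a convergent form of this difference.
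\end{remark}

For the Gibbs measure, equation \eqref{YY} can be solved. Let $E_0=E_0(\beta,\mu)$ and $\Omega>0$ be the ground state energy and the $L^2$-normalized ground state of the planar quartic oscillator
\begin{equation}\label{osc}
\mathcal H=-\frac1{4\beta}\Delta+U(z),\qquad U(z)=\beta(|z|^4-\mu|z|^2),\quad z\in\C .
\end{equation}
The Gibbs measure $\PP_\infty$ on the line is the law of the stationary ergodic diffusion whose restriction to $[0,L]$ is
\begin{equation}\label{line}
e^{E_0L-\int_0^LU(\psi)\di x}\di\WW_L^\Omega,\qquad
\mathrm d\WW_L^\Omega=\Omega(\psi(0))\,\Omega(\psi(L))\int_\C\mathrm d^2z\di P_z .
\end{equation}
Its Lyapunov exponent is $\gamma(k)=\lim_{L\to\infty} L^{-1}\E_\infty\log\|T_L(k)\|$. Under $\PP_\infty$ we define $\nu_L$ and $\rho_L$ by \eqref{emp}, using the restriction of $\psi$ to $[0,L]$.

\begin{theorem}[Third main theorem]\label{thm3}
Let $\beta>0$, $\mu\in\R$ and $w=\beta(k^2-\mu)$. Let $v$ be the solution of the triconfluent Heun equation
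\begin{equation}\label{heun}
v''(k)+\Big(\frac{\beta^2}4(k^2-\mu)^2+\beta E_0\Big)v(k)=0
\end{equation}
determined by
\begin{equation}\label{asy}
v(k)\sim\frac1{\sqrt\beta\,k}\exp\Big(\frac{i\beta}2\Big(\frac{k^3}3-\mu k\Big)\Big),\qquad k\to\infty,\quad\arg k=\frac\pi6 .
\end{equation}
Then $v$ has no zeros in $\im k\ge0$, $\eps=|v|^{-2}$ on $\R$, and $F(w)=E_0$. Under $\PP_\infty$, almost surely $\nu_L\to\nu\di k$ vaguely as $L\to\infty$ through the integers. For every $k\in\R$,
\begin{equation}\label{explicit}
\gamma(k)=\pi\rho(k)=\frac1\beta\,\partial_\mu\log|v(k)|,\qquad
\nu(k)=-\frac1{2\pi\beta}\,\partial_\mu\frac1{|v(k)|^2}.
\end{equation}
The derivatives include the dependence of $E_0$ on $\mu$.
\end{theorem}

\begin{remark}
In \cite{GM} the accessory parameter of the Heun equation is selected among the roots of a transcendental equation, for small coupling. Here it is $\beta E_0$, for all $\beta$ and $\mu$. The proof shows that $v$ also decays along $\arg k=5\pi/6$. This agrees with the known isospectrality between \eqref{osc} and a non-self-adjoint quartic oscillator in one dimension \cite{And,BG}.
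\end{remark}

\begin{remark}
The class $\cW$ contains no weights that grow faster than $k^2$. The measures built from the higher polynomial Hamiltonians of the NLS hierarchy are therefore not covered. All our results concern equilibrium states.
\end{remark}

Section~\ref{sec3} rewrites the lattice free energy in terms of an equation with a maximum principle, and collects the properties of \eqref{YY}. Sections~\ref{sec4}, \ref{sec5} and \ref{sec6} prove the three theorems. Appendix~\ref{appA} exchanges the continuum and thermodynamic limits, and Appendix~\ref{appB} contains the estimates on \eqref{YY}.

\section{The Ablowitz--Ladik lattice and the Yang--Yang equation}\label{sec3}
For $\alpha_0,\dots,\alpha_{N-1}$ in the unit disc $\mathbb D$, let $\cC_N$ be the unitary CMV matrix of size $N+1$ with Verblunsky coefficients $\alpha_0,\dots,\alpha_{N-1}$ and $\alpha_N=1$. We recall from \cite{Simon} that
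\begin{equation}\label{trace}
\Tr\cC_N=\overline\alpha_0-\sum_{j=1}^N\alpha_{j-1}\overline\alpha_j ,
\end{equation}
and that $e^{i\theta}$ is an eigenvalue exactly when $B_N=1$, where
\begin{equation}\label{szego}
B_0=e^{i\theta},\qquad B_{j+1}=e^{i\theta}\,\frac{B_j-\overline\alpha_j}{1-\alpha_jB_j}.
\end{equation}
The argument of $B_N$ is strictly increasing in $\theta$. For $b>0$ and a smooth real $2\pi$-periodic function $\cV(\theta)$, regarded as a function of $e^{i\theta}$, put
\[
Z_N^{AL}(b,\cV)=\int_{\mathbb D^N}e^{-\Tr\cV(\cC_N)}\prod_{j=0}^{N-1}(1-|\alpha_j|^2)^{b-1}\frac{\mathrm d^2\alpha_j}\pi ,
\]
where $\mathrm d^2\alpha$ is area measure. Our $b$ is the parameter called $\beta$ in \cite{GM}. The next proposition is a reformulation of the free energy formula of \cite{GM,SpohnAL,MM}. We recall the argument in order to fix the constants.

\begin{proposition}\label{prop:AL}
The equation
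\begin{equation}\label{YYlat}
e^{\su}+|D|\su=b-|D|\cV
\end{equation}
has a smooth $2\pi$-periodic solution $\su$ such that
\[
-\lim_{N\to\infty}\frac1N\log Z_N^{AL}(b,\cV)=\frac1{2\pi}\int_{-\pi}^\pi(\su+\cV)\di\theta .
\]
\end{proposition}

\begin{proof}
Since $Z_N^{AL}(b,0)=b^{-N}$, the quantity $\Lambda_N(b)=N^{-1}\log(b^NZ_N^{AL})$ equals $N^{-1}\log\E e^{-\Tr\cV(\cC_N)}$ for independent $\alpha_j$. A perturbation of bounded rank splits a CMV matrix into two CMV matrices. By interlacing, it changes $\Tr\cV$ by $O(\|\cV'\|_{L^1})$. Hence $\Lambda_N$ converges uniformly in $b>0$ to a bounded continuous function $\Lambda$.

Now replace $b$ by $b(N-j)/(N+1)$ in the law of $\alpha_j$, and take $\alpha_N$ uniform on the unit circle. Cutting the matrix into blocks of a fixed large size shows that $N^{-1}\log\E e^{-\Tr\cV}\to\int_0^1\Lambda(bs)\di s$. By \cite{KN}, the eigenvalues now have density proportional to $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^{2b/(N+1)}$. By \cite{GZ,HL}, the same limit is therefore $-\cF(b)$, where
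\[
\cF(b)=\min_m\Big\{\int\cV m-b\iint\log|e^{i\theta}-e^{i\theta'}|\,m(\theta)m(\theta')+\int m\log(2\pi m)\Big\}
\]
and $m$ runs over probability densities. The minimizer is unique, smooth and positive, and satisfies
\begin{equation}\label{EL}
\cV(\theta)-2b\int\log|e^{i\theta}-e^{i\theta'}|\,m(\theta')\di\theta'+\log(2\pi m(\theta))=c
\end{equation}
for a constant $c$ \cite[Propositions 2.1 and 2.5]{HL}.

It follows that $\cF$ is $C^1$ and $-\Lambda=\cF+b\cF'$. As $\cF$ is a minimum of affine functions of $b$, its derivative is the logarithmic energy of the minimizer. Integrating \eqref{EL} against $m$ thus gives $-\Lambda(b)=c$.

Put $\su=\log(2\pi bm)$. Averaging \eqref{EL} over $\theta$ gives $c=\frac1{2\pi}\int(\su+\cV)-\log b$, which is the stated formula. Finally, $|D|$ maps the integral in \eqref{EL} to $\frac12-\pi m$. Applying $|D|$ to \eqref{EL} gives \eqref{YYlat}.
\end{proof}

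The advantage of \eqref{YYlat} is that its solutions can be compared with explicit barriers. This rests on the following lemma, which applies in particular to periodic functions.

\begin{lemma}\label{lem:max}
\begin{itemize}
\item[a)] Let $g\in C_b(\R)$, and let $c$ be continuous with $\inf c>0$. If $cg+|D|g\le0$, then $g\le0$.
\item[b)] A family of functions $g$ such that $g$ and $|D|g$ are bounded in $C_b(\R)$ is equicontinuous.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $\zeta_\delta\ge0$ be a mollifier and let $\tau>0$. The function $g*\zeta_\delta-\tau\log(1+k^2)$ attains its maximum at a point $k_\delta$, and $|D|$ of this function is nonnegative there. Since $|D|\log(1+k^2)=-2/(1+k^2)$, we get $(cg)*\zeta_\delta(k_\delta)\le2\tau$. The points $k_\delta$ stay bounded as $\delta\to0$. Any limit point $k_*$ maximizes $g-\tau\log(1+k^2)$ and satisfies $g(k_*)\le2\tau/\inf c$. Hence $g(k)\le\tau\log(1+k^2)+2\tau/\inf c$ for all $k$. Let $\tau\to0$.

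b) The operator $(1+|D|)^{-1}=\int_0^\infty e^{-s}e^{-s|D|}\di s$ is convolution with an $L^1$ function $G$, a mixture of Poisson kernels. By a) we have $g=G*(g+|D|g)$, and the claim follows.
\end{proof}

For $h>0$ put $\kappa_h(k)=\frac2h|\sin\frac{kh}2|$, and put $\kappa_0(k)=|k|$. We write $f_n\rightsquigarrow f$ if the $f_n$ are uniformly bounded and converge to $f$ locally uniformly.

\begin{lemma}\label{lem:YY}
Let $w=\beta k^2+f\in\cW$.
\begin{itemize}
\item[a)] There is exactly one continuous $u=u_w$ with $u-\log(1+k^2)$ bounded and $e^u+|D|u=w$. It satisfies $u-\log(\beta(1+k^2))=O(k^{-2})$ and $|D|u\in C_b(\R)$.
\item[b)] If $f_n\rightsquigarrow f$, then $F(\beta k^2+f_n)\to F(w)$.
\item[c)] Let $f_h$ be smooth and $2\pi/h$-periodic, with $f_h\rightsquigarrow f$ as $h\to0$. For small $h$ the equation $e^u+|D|u=\beta\kappa_h^2+f_h$ has exactly one continuous $2\pi/h$-periodic solution $u_h$, and
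\[
\lim_{h\to0}\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\Big(u_h+\log\frac{h^2}\beta\Big)\di k=F(w).
\]
\item[d)] With $\eps=e^{u_w}$, equation \eqref{lin} has exactly one solution $\rho\in C_b(\R)$, and $(1+k^2)\rho$ lies between two positive constants. For $g\in C_b(\R)$,
\[
\partial_tF(w+tg)\big|_{t=0}=\int g\rho\di k,\qquad \partial_tu_{w+t}\big|_{t=0}=2\pi\rho .
\]
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{appB}.

\section{Proof of Theorem~\ref{thm1}}\label{sec4}
We first treat
\begin{equation}\label{special}
f=-\beta\mu-|D|V,\qquad \mu\in\R,\quad V\in C_c^\infty(\R).
\end{equation}
Let the lattice spacing $h$ be small, with $1/h$ an integer. Let $V_h$ be the $2\pi/h$-periodization of $V$. We choose
\begin{equation}\label{scaling}
\alpha_j=-h\,\overline{\psi(jh)},\qquad \eta=\frac\beta{h^3},\qquad b=2\eta-\frac{\beta\mu}h,\qquad
\cV(\theta)=2\eta\cos\theta+V_h(\theta/h).
\end{equation}

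\begin{remark}
For $V=0$ the right side of \eqref{YYlat} is $b-2\eta\cos\theta$. For $b\ge2\eta$ this is proportional to the Gross--Witten density \cite{GW}, which acquires a zero when $b=2\eta$. The choice \eqref{scaling} is the critical window $b-2\eta=O(\eta^{1/3})$, $\theta=O(\eta^{-1/3})$.
\end{remark}

We express the lattice and the continuum ensembles as functionals of the same Brownian path. For real $k$, equation \eqref{ZS} preserves the condition $|y_1|=|y_2|$, and the Pr\"ufer phase defined by $y_1/y_2=e^{i\vartheta}$ solves
\begin{equation}\label{pr0}
\vartheta'=k+2\im(\psi e^{-i\vartheta}).
\end{equation}
With $\theta=kh$ and $B_j=e^{i\vartheta_j}$, the recursion \eqref{szego} becomes
\begin{equation}\label{prh}
\vartheta_{j+1}=\vartheta_j+kh+2\arg\big(1+h\psi(jh)e^{-i\vartheta_j}\big).
\end{equation}
Let $J=[s,t]$, with endpoints in $h\Z$ if $h>0$. Let $\vartheta_J^h(k)$ be the phase at $t$ when the phase at $s$ is zero, computed from \eqref{prh} if $h>0$ and from \eqref{pr0} if $h=0$. Put
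\[
\Theta_J^h=-\frac1{2\pi}\int_\R V'(k)\,\vartheta_J^h(k)\di k .
\]
In both cases the map from the initial to the final phase is increasing and commutes with translation by $2\pi$. So a change of the initial phase by at most $2\pi$ changes the final phase by at most $2\pi$.

The eigenvalues of $\cC_N$ are counted by the crossings of $2\pi\Z$ by the phase. The same is true for $\mathcal D$ with boundary conditions $y_1=y_2$ at both ends, and its resolvent differs from the periodic one by an operator of rank at most two. Integrating by parts and using \eqref{thouless}, we obtain
\begin{equation}\label{count}
\Tr\cV(\cC_N)=2\eta\re\Tr\cC_N+\Theta^h_{[0,Nh]}+O(1),\qquad
-L\int(|D|V)\rho_L=\Theta^0_{[0,L]}-\frac L{2\pi}\int V+O(1).
\end{equation}
The errors are bounded by constants that depend only on $V$.

With $U$ as in \eqref{osc}, define
\[
A_J^0=\int_JU(\psi)\di x+\Theta_J^0,\qquad A_J^h=h\sum_{s\le jh<t}U_h(\psi(jh))+\Theta_J^h ,
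\]
where
\[
U_h(z)=-\frac{2\beta}{h^2}|z|^2-\frac{b-1}h\log(1-h^2|z|^2).
\]
We set $A_J^h=+\infty$ if $h|\psi(jh)|\ge1$ for some $j$ in the sum. Expanding the logarithm shows that $U_h\to U$ locally uniformly, and that $U_h(z)\ge\frac\beta4|z|^4-C$ for small $h$.

By \eqref{trace},
\[
2\eta\re\Tr\cC_N=\eta\sum_{j=1}^{N-1}|\alpha_j-\alpha_{j-1}|^2-2\eta\sum_{j=0}^{N-1}|\alpha_j|^2+O(\eta).
\]
Under \eqref{scaling}, the first sum produces the heat kernels $p_h$. The second sum and the factors $(1-|\alpha_j|^2)^{b-1}$ produce $U_h$. Also $\mathrm d^2\alpha_j/\pi=\frac{h^3}\beta\cdot\frac\beta{\pi h}\di^2\psi(jh)$. Hence, at fixed $h$ and as $N\to\infty$,
\[
Z_N^{AL}(b,\cV)=e^{O(1)}\Big(\frac{h^3}\beta\Big)^N\int_\C E_z\,e^{-A^h_{[0,Nh]}}\di^2z .
\]
Let $\su$ be as in Proposition~\ref{prop:AL}. The function $u_h(k)=\su(kh)+\log h$ solves
\[
e^{u_h}+|D|u_h=\beta\kappa_h^2-\beta\mu-|D|V_h .
\]
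The proposition now gives
\[
\lambda_h:=\lim_{N\to\infty}\frac1{Nh}\log\int_\C E_z\,e^{-A^h_{[0,Nh]}}\di^2z
=-\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\Big(u_h+\log\frac{h^2}\beta\Big)\di k-\frac1{2\pi}\int V .
\]
The function $|D|V_h$ is the periodization of $|D|V=O(k^{-2})$, so $|D|V_h\rightsquigarrow|D|V$. By Lemma~\ref{lem:YY}\,c),
\begin{equation}\label{lambda}
\lim_{h\to0}\lambda_h=-F(w)-\frac1{2\pi}\int V .
\end{equation}
The next proposition says that the limits $h\to0$ and $L\to\infty$ commute. It is proved in Appendix~\ref{appA}.

\begin{proposition}\label{prop:exch}
For $\mu\in\R$ and $V\in C_c^\infty(\R)$,
\[
\lim_{L\to\infty}\frac1L\log\int e^{-A^0_{[0,L]}}\di\WW_L=\lim_{h\to0}\lambda_h .
\]
The same holds with $\WW_L^\Omega$ in place of $\WW_L$, for any positive, continuous, bounded and integrable function $\Omega$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm1}]
For $f$ of the form \eqref{special}, formula \eqref{free} follows from \eqref{floquet}, \eqref{count}, \eqref{lambda} and Proposition~\ref{prop:exch}.

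Since $\rho_L\ge0$, the function $Z_L$ is nonincreasing in $f$. By Lemma~\ref{lem:YY}\,b), formula \eqref{free} therefore holds for $f$ whenever it holds for functions $f_n^-\le f\le f_n^+$ with $f_n^\pm\rightsquigarrow f$. We use this twice.

The functions $|D|V$ are dense in $C_0(\R)$. Indeed, if a finite signed measure $m$ annihilates them all, then $|\xi|\widehat V(\xi)\widehat m(\xi)=0$ for all $V\in C_c^\infty$, and so $m=0$. Since $\mu$ is arbitrary, every $f\in\R+C_0(\R)$ is a uniform limit, from above and from below, of functions \eqref{special}. This proves \eqref{free} for such $f$. For $f\in C_b(\R)$, take $f_n^\pm=\chi_nf\pm(1-\chi_n)\|f\|_\infty$, where $\chi_n\in C_c(\R)$ has values in $[0,1]$ and equals $1$ on $[-n,n]$. This proves \eqref{free} in general.

For $t>0$, Chebyshev's inequality, \eqref{free} and Lemma~\ref{lem:YY}\,d) give
\[
\limsup_{L\to\infty}\frac1L\log\PP_L^w\Big(\int g(\rho_L-\rho)>\delta\Big)\le F(w)-F(w-tg)-t\int g\rho-t\delta=-t\delta+o(t).
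\]
This is negative for small $t$. Applying it to $\pm g$ bounds the first term in \eqref{conc}. For smooth $V$, take $g=|D|V$ and use \eqref{thouless} together with $\frac1{2\pi}-|D|\rho=\nu$. For $V\in C_c(\R)$, approximate from above and below by smooth functions with a common compact support.
\end{proof}

\begin{remark}\label{rem:line}
The proof applies word for word with $\WW_L^\Omega$ in place of $\WW_L$. By \eqref{line}, the bound \eqref{conc} therefore also holds under $\PP_\infty$, with $w=\beta(k^2-\mu)$.
\end{remark}

\section{Proof of Theorem~\ref{thm2}}\label{sec5}
It suffices to prove the large deviation principle along an arbitrary sequence $L_n\to\infty$. By \eqref{free}, for $g\in C_b(\R)$,
\begin{equation}\label{mgf}
\lim_{L\to\infty}\frac1L\log\E_L^w\,e^{L\int g\rho_L}=F(w)-F(w-g).
\end{equation}
This functional is finite, and by Lemma~\ref{lem:YY}\,d) it is Gateaux differentiable at every $g$.

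\paragraph{Exponential tightness.}
Let $\omega_K(k)=\min\{1,(|k|-K)_+\}$, and let $j$ be a positive integer. By Lemma~\ref{lem:YY}\,b), $F(w)-F(w-j^2\omega_K)<1$ for large $K$. Hence
\[
\E^w_{L_n}\exp\Big(L_nj^2\int\omega_K\rho_{L_n}\Big)\le e^{L_n}
\]
for all large $n$. By dominated convergence, after increasing $K=K_j$ this holds for all $n$. Thus $\int\omega_{K_j}\rho_{L_n}>1/j$ has probability at most $e^{(1-j)L_n}$. The set
\[
\Big\{\varrho\ge0:\ \varrho(\R)\le M,\ \int\omega_{K_j}\di\varrho\le\frac1j\ \text{ for all }j\ge M\Big\}
\]
is compact by Prokhorov's theorem. Using also \eqref{mgf} with $g=1$, its complement has probability at most $e^{(C-M)L_n}$ for large $n$, with $C$ independent of $M$.

An exponentially tight family on a locally convex space, whose limiting logarithmic moment generating function is finite and Gateaux differentiable, satisfies the large deviation principle with the Legendre transform as good rate function \cite[Corollary 4.6.14]{DZ}. We apply this in the space of finite signed measures, in duality with $C_b(\R)$. The rate function is
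\begin{equation}\label{legendre}
I(\varrho)=\sup_{g\in C_b(\R)}\Big\{F(w+g)-F(w)-\int g\di\varrho\Big\}.
\end{equation}

\paragraph{The Legendre transform.}
We use the solution of \eqref{YY} as the variable. For $\varphi\in C_c^\infty(\R)$ put
\[
g_\varphi=\eps(e^\varphi-1)+|D|\varphi\in C_b(\R).
\]
By uniqueness, $u_{w+g_\varphi}=u_w+\varphi$. Hence $F(w+g_\varphi)-F(w)=\frac1{2\pi}\int\varphi$, and for $g=g_\varphi$ the expression in \eqref{legendre} equals
\begin{equation}\label{DV}
\langle\sigma,\varphi\rangle-\int(e^\varphi-1)\,\eps\di\varrho .
\end{equation}

These $g$ suffice to compute the supremum. Indeed, let $g\in C_b(\R)$ and $\varphi=u_{w+g}-u_w$. Then $g=g_\varphi$, and by Lemma~\ref{lem:YY}\,a) we have $\varphi=O(k^{-2})$ and $|D|\varphi\in C_b(\R)$. Mollifying gives $g_{\varphi*\zeta_\delta}\rightsquigarrow g$ as $\delta\to0$. The function $\varphi*\zeta_\delta$ and its derivatives are $O(k^{-2})$. Multiplying it by smooth cutoffs gives $\varphi_n\in C_c^\infty$ that converge to it uniformly with two derivatives and are uniformly $O(k^{-2})$. So $g_{\varphi_n}\rightsquigarrow g_{\varphi*\zeta_\delta}$. The expression in \eqref{legendre} is continuous under $\rightsquigarrow$, by Lemma~\ref{lem:YY}\,b) and dominated convergence.

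Thus $I(\varrho)$ is the supremum of \eqref{DV} over $\varphi\in C_c^\infty(\R)$. If $\langle\sigma,\varphi_0\rangle<0$ for some $\varphi_0\ge0$, the choice $\varphi=-t\varphi_0$ with $t\to\infty$ gives $I(\varrho)=\infty$. Otherwise $\sigma$ is a nonnegative Radon measure. The supremum of \eqref{DV} is then the standard variational formula for the relative entropy \eqref{rate} of $\sigma$ with respect to $\eps\varrho$, which comes from $\sup_s\{rs-e^s+1\}=r\log r-r+1$. Hence $I=I_w$. \qed

\section{Proof of Theorem~\ref{thm3}}\label{sec6}
Let $w=\beta(k^2-\mu)$ and $u=\log\eps$. By the Feynman--Kac formula, $Z_L(w)=\Tr e^{-L\mathcal H}$. So \eqref{free} gives $F(w)=E_0$.

\paragraph{Derivation of the Heun equation.}
As in \cite{ABG,GM}, we turn the integral equation into a Riccati equation for a Cauchy transform. The operator $|D|$ is elliptic of order one, and its kernel is smooth off the diagonal. Bootstrapping in $|D|u=w-e^u$ therefore shows that $u$ is smooth. Put $g=u-\log(\beta(1+k^2))\in L^1(\R)$ and
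\[
\Phi(k)=\log\beta+2\log(1-ik)+\frac1{\pi i}\int_\R\frac{g(t)\di t}{t-k},\qquad\im k>0 .
\]
This function extends smoothly to $\R$, where $\re\Phi=u$ and $\im\Phi'=|D|u=w-\eps$. Define
\[
v(k)=-i\exp\Big(-\frac{\Phi(k)}2+\frac{i\beta}2\Big(\frac{k^3}3-\mu k\Big)\Big),\qquad
R=\frac{v'}v=\frac{iw-\Phi'}2 .
\]
Then $v$ has no zeros in $\im k\ge0$, and $|v|^{-2}=\eps$ on $\R$. It has the asymptotic behaviour \eqref{asy} along every ray in the open upper half plane.

On $\R$ we have $R=\frac12(-u'+i\eps)$, so
\[
\im(R'+R^2)=\tfrac12(\eps'-u'\eps)=0 .
\]
By Schwarz reflection, $q=R'+R^2=v''/v$ extends to an entire function. Since $g\in L^1$,
\[
|q(k)|\le C(1+|k|)^4(1+|\im k|^{-4}).
\]
On the circle $|k|=s$ we have $|k^2-s^2|=2s|\im k|$. The maximum principle applied to $(k^2-s^2)^4q(k)$ gives $|q|\le Cs^4$ on $|k|\le s/2$, for $s\ge1$. So $q$ is a polynomial.

To identify it, let $k\to i\infty$. By \eqref{F},
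\[
\Phi'(k)=\frac2k-\frac{2iF(w)}{k^2}+o(k^{-2}),\qquad\Phi''(k)=o(1).
\]
Therefore
\[
q+\frac{w^2}4=\frac{iw'}2-\frac{iw\Phi'}2+\frac{(\Phi')^2}4-\frac{\Phi''}2=-\beta F(w)+o(1).
\]
Hence $q=-w^2/4-\beta E_0$, which is \eqref{heun}. The solution $v$ is recessive on the ray $\arg k=\pi/6$, so \eqref{asy} determines it.

By Lemma~\ref{lem:YY}\,d), $2\pi\rho=-\beta^{-1}\partial_\mu u$. Since $u=-2\log|v|$ and $\nu=\eps\rho$, this gives the formulas for $\rho$ and $\nu$ in \eqref{explicit}.

\paragraph{Density of states and Lyapunov exponent.}
Let $L\to\infty$ through the integers. By Remark~\ref{rem:line} and the Borel--Cantelli lemma, $\PP_\infty$-almost surely $\nu_L\to\nu\di k$ vaguely and $\rho_L\di k\to\rho\di k$ weakly. In particular $\int\rho=\E_\infty|\psi(0)|^2$, by \eqref{floquet} and the ergodic theorem.

It remains to prove that $\gamma=\pi\rho$. For real $k$,
\[
\pi\rho_L(k)\le\frac1L\log\|T_L(k)\|\le\frac1L\int_0^L|\psi|\di x .
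\]
Integrate against a nonnegative function in $C_c(\R)$ and take expectations. Fatou's lemma and dominated convergence give $\pi\rho\le\gamma$ almost everywhere.

For real $k$ the matrix $T_L(k)$ belongs to $SU(1,1)$. Its lower diagonal entry $a_L(k)$ therefore satisfies $1\le|a_L|\le\|T_L\|\le2|a_L|$. The trace formula for compactly supported potentials \cite{FT} states that
\[
\int_\R\log|a_L(k)|\di k=\pi\int_0^L|\psi|^2\di x .
\]
Fatou's lemma gives $\int\gamma\le\pi\E_\infty|\psi(0)|^2=\pi\int\rho$. Hence $\gamma=\pi\rho$ almost everywhere.

Finally, $\gamma$ is finite and subharmonic on $\C$, as the decreasing limit of $L^{-1}\E_\infty\log\|T_L(k)\|$ along $L=2^n$; this observation is due to Craig and Simon \cite{CS}. A finite subharmonic function is, at each point, the limit of its averages over short horizontal segments centred there. This follows from the Riesz decomposition and dominated convergence, because
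\[
\Big|\frac1{2s}\int_{-s}^s\log|t-\zeta|\di t\Big|\le C+\big|\log|\zeta|\big|,\qquad s,|\zeta|\le\tfrac12 .
\]
Since $\rho$ is continuous, $\gamma=\pi\rho$ at every real point. \qed

\appendix
\section{Proof of Proposition~\ref{prop:exch}}\label{appA}
Here $C$ depends only on $\beta,\mu,V$, and $h\ge0$ is small. We use three properties of $A^h$.
\begin{itemize}
\item[(i)] For $r<s<t$, the quantities $A^h_{[r,t]}$ and $A^h_{[r,s]}+A^h_{[s,t]}$ differ by at most $C$, or are both infinite.
\item[(ii)] $A^h_J\ge\int_J\big(\frac\beta8|\psi(x_h)|^4-C\big)\di x$, where $x_h=h\lfloor x/h\rfloor$ and $x_0=x$. Also $A^0_J\le C\int_J(1+|\psi|^4)\di x$.
\item[(iii)] If $J$ has integer endpoints and continuous paths $\psi_h$ converge uniformly to $\psi$ as $h\to0$, then $A_J^h(\psi_h)\to A_J^0(\psi)$.
\end{itemize}
For (i), note that an increasing map $S$ that commutes with translation by $2\pi$ satisfies $|S(\vartheta)-\vartheta-S(0)|\le2\pi$. Property (ii) follows from the lower bound on $U_h$ and from $|\vartheta_J^h(k)|\le\int_J(|k|+\pi|\psi(x_h)|)\di x$. Property (iii) holds because $U_h\to U$ locally uniformly, and because \eqref{prh} is the Euler scheme for \eqref{pr0} up to an error $O(h^2)$ per step.

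For integers $\ell\ge1$ put
\[
M_\ell^h=\sup_{z\in\C}E_z\,e^{-A^h_{[0,\ell]}},\qquad
m_\ell^h=\inf_{|z|\le1}E_z\big[e^{-A^h_{[0,\ell]}};\,|\psi(\ell)|\le1\big].
\]
We omit the superscript when $h=0$.

\paragraph{Step 1: the limit $h\to0$ at fixed length.}
For $h>0$, the integral over $z$ in the definition of $\lambda_h$ is supported in $|z|<1/h$. By (i) and the Markov property,
\[
\frac{\log m_\ell^h-C}\ell\le\lambda_h\le\frac{\log M^h_\ell+C}\ell .
\]
Realize $P_z$ as the law of $z+B$, for a single Brownian motion $B$ started at $0$. Let $z_h$ be starting points, with $h\to0$. By (ii), $e^{-A^h_{[0,\ell]}}\le e^{C\ell}$.

If $z_h\to z$, then by (iii) and dominated convergence both expectations above converge to their values at $h=0$. Here we use that $|z+B(\ell)|\ne1$ almost surely. If $z_h\to\infty$, then by (ii) the expectations tend to $0$. Choosing almost optimal $z_h$ and passing to subsequences, we get $\limsup M^h_\ell\le M_\ell$ and $\liminf m_\ell^h\ge m_\ell$. Thus
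\begin{equation}\label{sandwich}
\frac{\log m_\ell-C}\ell\le\lim_{h\to0}\lambda_h\le\frac{\log M_\ell+C}\ell\qquad\text{for every }\ell .
\end{equation}

\paragraph{Step 2: the two bounds have the same limit.}
Let $K_t(z,z')$ be $p_t(z,z')$ times the expectation of $e^{-A^0_{[0,t]}}$ under the bridge from $z$ to $z'$. By (i), $K_{s+t}$ and the composed kernel $K_sK_t$ agree up to a factor $e^{\pm C}$. By (ii), for each $R\ge1$ there is $c_R>0$ such that
\begin{equation}\label{minor}
K_t(z,z')\ge c_R\qquad\text{for }|z|,|z'|\le R,\quad1\le t\le2 .
\end{equation}
The sequence $e^{-C}m_\ell$ is positive, supermultiplicative and at most $e^{C\ell}$. So $\ell^{-1}\log m_\ell$ converges to a finite limit $\lambda$. Comparing $K_{n+2}$ with $K_1K_nK_1$ and using \eqref{minor}, we get
\begin{equation}\label{box}
\iint_{|z|,|z'|\le R}K_n(z,z')\di^2z\di^2z'\le C_R\,m_{n+2}.
\end{equation}
Let $Q(z)=E_z\exp(-\frac\beta8\int_0^1|\psi|^4\di x)$. By Jensen's inequality, $Q(z)\le\int_0^1E_ze^{-\beta|\psi(x)|^4/8}\di x$. So $Q$ is integrable, and $q_R=\sup_{|z|>R}Q(z)$ tends to $0$ as $R\to\infty$.

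Fix $0<\delta<1/4$, and split the expectation defining $M_\ell$ into two parts. In the first part there are integers $s\in[1,\delta\ell]$ and $t\in[(1-\delta)\ell,\ell-1]$ with $|\psi(s)|,|\psi(t)|\le R$. For each such pair we cut at $s$ and $t$ by (i), and use (ii) on $[0,s]$ and $[t,\ell]$. On $[s,t]$ we use \eqref{box}, together with $p_s\le\beta/\pi$. In the second part, $|\psi(j)|>R$ for at least $\delta\ell-2$ consecutive integers $j$, near one of the two ends. There we use (ii) and the Markov property. The result is
\[
M_\ell\le C_R\,\ell^2e^{2C\delta\ell}\max_{(1-2\delta)\ell\le n\le\ell}m_{n+2}+2e^{C\ell}q_R^{\,\delta\ell-2}.
\]
Hence
\[
\limsup_{\ell\to\infty}\frac1\ell\log M_\ell\le\max\{\lambda+2\delta(C+|\lambda|),\ C+\delta\log q_R\}.
\]
Let $R\to\infty$ and then $\delta\to0$. Since $M_\ell\ge m_\ell$, we obtain $\ell^{-1}\log M_\ell\to\lambda$. By \eqref{sandwich}, $\lambda=\lim_{h\to0}\lambda_h$.

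\paragraph{Step 3: boundary conditions.}
Let $n=\lfloor L\rfloor-2$ and $t=L-n-1\in[1,2)$. Compare $K_L$ with $K_tK_nK_1$. By (ii), $K_1$ is bounded and $\int K_t(z,z')\di^2z'\le CQ(z)$. Together with \eqref{minor}, this gives
\[
K_L(z,z')\le CQ(z)M_n\quad\text{for all }z,z',\qquad K_L(z,z')\ge c\,m_n\quad\text{for }|z|,|z'|\le1,
\]
with $c>0$. The two integrals in the proposition are $\int K_L(z,z)\di^2z$ and $\iint\Omega(z)K_L(z,z')\Omega(z')\di^2z\di^2z'$. Both lie between a positive multiple of $m_n$ and a multiple of $M_n$. So both have exponential rate $\lambda$. \qed

\section{Proof of Lemma~\ref{lem:YY}}\label{appB}
We treat $h=0$ and $h>0$ together, and write $\kappa=\kappa_h$. Let $u_1,u_2$ be continuous and bounded below, with bounded difference, and suppose that
\[
e^{u_1}+|D|u_1\le e^{u_2}+|D|u_2 .
\]
Then $u_1\le u_2$, by Lemma~\ref{lem:max}\,a) with $c=\int_0^1e^{su_1+(1-s)u_2}\di s$. This gives uniqueness in a) and c).

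In c), the mean of $\beta\kappa^2+f_h$ is positive for small $h$. So $h^{-1}(\beta\kappa^2+f_h)(\theta/h)$ has the form $b-|D|\cV$, and Proposition~\ref{prop:AL} provides the solution $u_h(k)=\su(kh)+\log h$.

\paragraph{Barriers.}
For $a,h>0$ define $a_h$ by $2\sinh(a_hh/2)=ah$, and put $a_0=a$. Then
\begin{equation}\label{fourier}
\log\big(h^2(\kappa^2+a^2)\big)=a_hh-2\sum_{n\ge1}\frac{e^{-na_hh}}n\cos(nkh).
\end{equation}
Applying $|D|$, and then differentiating in $a^2$, gives
\begin{equation}\label{Dlog}
|D|\log(\kappa^2+a^2)=h-\frac{a\sqrt{4+a^2h^2}}{\kappa^2+a^2},\qquad
|D|\frac1{\kappa^2+a^2}=\frac{a^2-\kappa^2}{a(\kappa^2+a^2)^2}+O(h).
\end{equation}
The error is uniform in $k$ at fixed $a$. Both formulas also hold for $h=0$, by harmonic extension to the upper half plane. Put
\[
u^+=\log\big(\beta(\kappa^2+a^2)\big),\qquad u^-=u^+-\frac{\beta a^5}{\kappa^2+a^2},\qquad
\mathcal N(u)=e^u+|D|u-\beta\kappa^2 .
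\]
Assume $A:=\beta a^3\ge5$, and let $y=1+\kappa^2/a^2\ge1$. By \eqref{Dlog},
\[
\mathcal N(u^+)\ge\beta a^2-\frac2a+O(h),\qquad
\mathcal N(u^-)\le\beta a^2\Big[1-y(1-e^{-A/y})+\frac{y-2}{y^2}\Big]+O(h).
\]
The bracket is less than $-1/8$. Indeed, for $y\le3/2$ it is at most $\frac32e^{-10/3}-\frac29$. For $y\ge3/2$, the increasing function $y(1-e^{-A/y})$ exceeds $1.4$, while $(y-2)/y^2\le1/8$.

Given $M$, we can therefore fix $a$ so that $\mathcal N(u^-)\le-M$ and $\mathcal N(u^+)\ge M$ for all small $h\ge0$. Let $u$ be a solution as in a) or c) with $|\mathcal N(u)|\le M$. By comparison,
\begin{equation}\label{apriori}
0\le u^+-u\le\frac{\beta a^5}{\kappa^2+a^2}.
\end{equation}
In particular $0\le e^{u^+}-e^u\le\beta^2a^5$. The equation then shows that $|D|u$ and $|D|(u^+-u)$ are bounded, uniformly in $h$.

\paragraph{Proof of a), b) and c).}
Consider the solutions $u_h$ of c). By \eqref{apriori} and Lemma~\ref{lem:max}\,b), every sequence $h\to0$ has a subsequence along which they converge locally uniformly. Since $|u_h|\le C+\log(1+k^2)$, we can pass to the limit in the equation. The limit solves $e^u+|D|u=w$ and satisfies \eqref{apriori} with $h=0$. Every $f\in C_b(\R)$ admits approximations $f_h$ as in c), so a) follows. By uniqueness, $u_h\to u_w$.

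By \eqref{fourier},
\[
\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\Big(u_h+\log\frac{h^2}\beta\Big)\di k=a_h+\frac1{2\pi}\int_{-\pi/h}^{\pi/h}(u_h-u^+)\di k .
\]
On this interval $\kappa\ge2|k|/\pi$. By \eqref{apriori} and dominated convergence, the right side tends to
\[
a+\frac1{2\pi}\int_\R\big(u_w-\log(\beta(k^2+a^2))\big)\di k .
\]
This equals $F(w)$, because $\int\log\frac{k^2+a^2}{k^2+1}\di k=2\pi(a-1)$. This proves c). The same compactness argument with $h=0$ proves b), and shows that the solutions converge locally uniformly.

\paragraph{Proof of d).}
Let $c$ be continuous with $c_0\le c/(1+k^2)\le C_0$, where $c_0>0$. Let $P=(k^2+a^2)^{-1}$, with $a\ge2$ and $a^3\ge1/(2c_0)$. By \eqref{Dlog}, $|D|P\ge0$ for $|k|\le a$, and $|D|P\ge-1/(8a^3)$ everywhere. Hence
\begin{equation}\label{linbar}
\frac{c_0}{a^2}\le(c+|D|)P\le C .
\end{equation}
For $g\in C_b(\R)$ and $0<|t|\le1$, the bounded function $d_t=(u_{w+tg}-u_w)/t$ solves
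\[
(c_t+|D|)d_t=g,\qquad c_t=\int_0^1e^{su_{w+tg}+(1-s)u_w}\di s .
\]
By \eqref{apriori}, the functions $c_t$ satisfy the assumption on $c$ uniformly in $t$, and $c_t\to\eps$ locally uniformly as $t\to0$. By \eqref{linbar} and Lemma~\ref{lem:max}\,a), $|d_t|\le CP$. So $|D|d_t$ is uniformly bounded.

By both parts of Lemma~\ref{lem:max}, $d_t$ converges locally uniformly to the unique bounded continuous solution $d^g$ of $(\eps+|D|)d^g=g$. Put $\rho=d^1/(2\pi)$. This is the solution of \eqref{lin}, and $\partial_tu_{w+t}|_{t=0}=2\pi\rho$. By \eqref{linbar}, $\rho$ lies between two positive multiples of $P$.

Finally, by dominated convergence,
\[
\partial_tF(w+tg)\big|_{t=0}=\frac1{2\pi}\int d^g=\int d^g\,(\eps+|D|)\rho=\int\rho\,(\eps+|D|)d^g=\int g\rho .
\]
To justify the third equality, note that $\rho,d^g\in L^1$ and $|D|\rho,|D|d^g\in L^\infty$. For an even mollifier $\zeta_\delta$, both $\int(d^g*\zeta_\delta)\,|D|\rho$ and $\int(\rho*\zeta_\delta)\,|D|d^g$ equal
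\[
\iint\rho(k)\,d^g(t)\,(|D|\zeta_\delta)(k-t)\di k\di t .
\]
Letting $\delta\to0$ completes the proof. \qed

\end{document}
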